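\documentclass{llncs}
\usepackage{amsmath}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Gr}{\mathrm{Ground}_{\mathbf c}}
\newcommand{\SPP}{\mathit{SPP}}
\newcommand{\inc}{\mathit{in}_{\mathbf c}}
\newcommand{\INT}{\mathbf{INT}^{=}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\half}{\tfrac12}

\title{A Short Proof of the Grounding Theorem\\ for Safe Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lifschitz and Palla proved that a safe prenex sentence without function
symbols keeps its stable models when it is grounded over a nonempty finite set
of constants that includes its own. They also proved that the sentence is
equivalent to its grounding in intuitionistic logic with decidable equality,
under the assumption that predicates hold only of objects named by those
constants. We give a short proof of both results, with the same hypotheses.
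It makes one move twice: a supposed failure is followed down a single branch
of the formula to an atom, and safety supplies a subformula on that branch at
which the failure is impossible.
\end{abstract}

\section{Introduction}

In the general theory of stable models \cite{fer07,fer11}, the semantics of
logic programs from \cite{gel88} is extended to all first-order sentences,
and a stable model may have any universe. For instance, the sentence
\begin{equation}\label{ex}
\forall x\exists y\,(p(x)\land\neg q(x,y)\to r(x))
\end{equation}
says that $r$ holds of every member of $p$ that has no $q$-successor. To
ground it over the constants $a,b$ is to replace it with
$$
\bigwedge_{c\in\{a,b\}}\ \bigvee_{d\in\{a,b\}}
(p(c)\land\neg q(c,d)\to r(c)).
$$
The grounding says nothing about objects other than $a$ and $b$, so that this
replacement needs a justification.

Safety is a syntactic condition that provides one. It was defined for prenex
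sentences without function symbols in \cite{lee08a,lee08b} and relaxed by
Cabalar, Pearce and Valverde \cite{cab09}. We work with the relaxed version
adopted by Lee, Lifschitz and Palla in \cite{lee23}, and give new proofs of
the five propositions of that paper, keeping their numbers.

Proposition~\ref{spp} says that in a stable model of a semi-safe sentence,
and in particular of a safe one, predicates hold only of objects named in the
sentence. The grounding theorem consists of the next two propositions, which
are about a safe sentence and a nonempty finite set of constants that includes
all of its constants. If predicates are assumed to hold only of objects named
in this set, then the sentence is equivalent to its grounding in
intuitionistic logic with decidable equality (Proposition~\ref{equiv}).
Without that assumption, the two still have the same stable models
(Proposition~\ref{same}). Propositions~\ref{char} and~\ref{ext} are
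consequences concerning the definability of the stable models of a safe
sentence and their independence of the universe.

The argument in \cite{lee23} goes through eight lemmas and two theorems on
stable models from other papers. Ours has one lemma, and the only result that
it imports is the soundness of intuitionistic logic for Kripke models. The
saving comes from reading both parts of the definition of safety as
statements about branches: each says that a branch leading to a variable must
pass through a subformula of a certain kind. It is then enough to look at one
branch, and no subformulas need to be selected and rewritten.
Section~\ref{rel} compares the proofs and identifies the ideas that we borrow.

\section{Review: Stable Models}\label{review}

Throughout the paper, terms are variables and object constants, and equality
is allowed. The primitive connectives are $\bot,\land,\lor,\to$. We write
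$\neg F$ for $F\to\bot$, $\top$ for $\neg\bot$, and $F\leftrightarrow G$ for
the conjunction of the two implications. The set of object constants of~$F$ is
denoted by $c(F)$.

Let $\mathbf p=p_1,\dots,p_k$ be the predicate constants of a sentence $F$,
and let $\mathbf u=u_1,\dots,u_k$ be predicate variables of the same arities.
The expression $\mathbf u\le\mathbf p$ says that each $u_j$ is included in
$p_j$, and $\mathbf u<\mathbf p$ adds that some inclusion is proper. The
\emph{stable models} of $F$ are the models of the sentence $\SM[F]$, defined
in \cite{fer07} as
$$
F\land\neg\exists\mathbf u\,(\mathbf u<\mathbf p\land F^*(\mathbf u)).
$$
Here the operation $*$ turns $p_j(\mathbf t)$ into $u_j(\mathbf t)$, leaves
equalities and $\bot$ alone, commutes with $\land,\lor,\forall,\exists$, and
turns $G\to H$ into $(G^*\to H^*)\land(G\to H)$.

We use the well-known three-valued reading of this definition, which is the
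logic of here-and-there \cite{pea06,fer07}. Fix an interpretation $I$ and
relations $\mathbf u\le\mathbf p$ on its universe. Under an assignment to the
variables, each formula receives a \emph{value} $0$, $\half$ or $1$:
\begin{itemize}
\item $p_j(\mathbf t)$ has value $1$ if the tuple denoted by $\mathbf t$ is in
$u_j$, value $\half$ if it is in $p_j$ but not in $u_j$, and value $0$
otherwise;
\item true equalities have value $1$; false equalities and $\bot$ have
value $0$;
\item $\land$ and $\forall$ take the minimum; $\lor$ and $\exists$ take the
maximum;
\item $G\to H$ has value $1$ if the value of $G$ does not exceed that of $H$,
and otherwise it has the value of $H$.
\end{itemize}
By induction, a formula $K$ is true in $I$ iff its value is at least $\half$,
and $K^*(\mathbf u)$ is true iff the value of $K$ is $1$. Only implication
needs a comment. The value of $G\to H$ is at least $\half$ iff $H$ reaches the
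threshold $\half$ whenever $G$ does. It is~$1$ iff this holds for both
thresholds $\half$ and $1$, and these are the two conjunctive terms of
$(G\to H)^*$. Consequently:
\begin{quote}
(S)\quad $I$ satisfies $\SM[F]$ iff $F$ has a nonzero value for
$\mathbf u=\mathbf p$ and has value~$1$ for no $\mathbf u<\mathbf p$.
\end{quote}

Let $\INT$ be intuitionistic predicate logic with equality, in natural
deduction form, and let $\DE$ be the axiom $\forall xy\,(x=y\lor x\ne y)$.
The values above describe a Kripke model with two worlds and a common
universe, in which $\mathbf u$ interprets the predicates at the lower world
and $\mathbf p$ at the upper. Value $1$ means being forced at both worlds, and
value $\half$ at the upper world only. Since $\DE$ has value $1$, the
soundness theorem for Kripke models \cite{dal04} tells us that a sentence
derivable in $\INT+\DE$ from a sentence of value $1$ has value $1$.

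\section{Safe Sentences}

The definitions in this section are those of \cite{lee23}; only the terms
``direct,'' ``reversed'' and ``witness'' are added. They apply to prenex
sentences
\begin{equation}\label{prenex}
Q_1x_1\cdots Q_nx_n\,M,
\end{equation}
with distinct variables $x_1,\dots,x_n$ and a quantifier-free matrix $M$. By a
subformula we always mean an occurrence of a subformula. A subformula of $M$
is \emph{positive} or \emph{negative} according as it lies in an even or an
odd number of antecedents. A subformula or an occurrence of a variable is
\emph{strictly positive} if it lies in none.

A variable is \emph{restricted} in an atomic formula if it occurs there and
the formula is not an equality with variables on both sides. It is restricted
in a conjunction if it is restricted in at least one of the two terms, and in
a disjunction if it is restricted in both. No variable is restricted in $\bot$
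or in an implication. Sentence~(\ref{prenex}) is \emph{semi-safe} if each
strictly positive occurrence of a variable in $M$ lies in an implication in
whose antecedent that variable is restricted.

Given a quantifier-free formula $K$ and a variable $x$, put $\bot$ in place of
the atomic subformulas of $K$ in which $x$ is restricted, and simplify by the
rules
$$
\begin{array}{c}
\neg\bot\mapsto\top,\qquad \neg\top\mapsto\bot,\qquad
\bot\land G\mapsto\bot,\qquad \top\land G\mapsto G,\\[2pt]
\bot\lor G\mapsto G,\qquad \top\lor G\mapsto\top,\\[2pt]
(\bot\to G)\mapsto\top,\qquad (G\to\top)\mapsto\top,\qquad
(\top\to G)\mapsto G
\end{array}
$$
and the mirror images of the rules for $\land$ and $\lor$. Each rule is an
intuitionistic equivalence. If the outcome is $\top$ then $x$ is
\emph{positively weakly restricted} in $K$; if it is $\bot$ then $x$ is
\emph{negatively weakly restricted} in $K$.

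Call a subformula of $M$ \emph{direct} for $x_i$ if it is positive and $Q_i$
is $\forall$, or it is negative and $Q_i$ is $\exists$. Otherwise call it
\emph{reversed}. A \emph{witness} for $x_i$ is a direct subformula in which
$x_i$ is positively weakly restricted, or a reversed subformula in which $x_i$
is negatively weakly restricted. A semi-safe sentence~(\ref{prenex}) is
\emph{safe} if each occurrence of each $x_i$ in $M$ lies in a witness
for~$x_i$. This combines clauses (a) and (b) of the definition
in~\cite{lee23}.

For instance, (\ref{ex}) is safe. It is semi-safe because $x$ is restricted in
the antecedent of the matrix. The whole matrix is a direct witness for $x$,
and $q(x,y)$ is a reversed witness for $y$.

A \emph{branch} of $M$ is a sequence of subformulas that starts with $M$,
passes at each step to an immediate part, and ends with an atomic formula or
$\bot$. The subformulas that contain the end of a branch are exactly the
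members of that branch.

\section{The Small Predicate Property}

For a finite set $\mathbf c$ of object constants, $\inc(x)$ is the formula
$\bigvee_{c\in\mathbf c}x=c$. The \emph{small predicate property}
$\SPP_{\mathbf c}$ is the conjunction of the sentences
$$
\forall y_1\cdots y_m\,
\bigl(p(y_1,\dots,y_m)\to\inc(y_1)\land\dots\land\inc(y_m)\bigr)
$$
over the predicate constants $p$ of the sentence under discussion.

\begin{proposition}\label{spp}
If $F$ is a semi-safe sentence then every stable model of $F$ satisfies
$\SPP_{c(F)}$.
\end{proposition}

\begin{proof}
Let $I$ be a model of $F$ that violates $\SPP_{c(F)}$. Call an object
\emph{named} if it is denoted by a member of $c(F)$, and let $u_j$ consist of
the tuples in $p_j$ all of whose members are named. Then
$\mathbf u<\mathbf p$. By (S), it suffices to show that $F$ has value~$1$.

Suppose not. Since $F$ is true in $I$, its value is $\half$. Minima and maxima
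are attained, so that the matrix $M$ has value $\half$ under some assignment,
which we fix. A conjunction or disjunction of value $\half$ has a term of
value $\half$. An implication of value $\half$ has a consequent of value
$\half$ and an antecedent of value $1$. Following the value $\half$ downwards,
we thus obtain a branch that enters no antecedent, and on which every
implication has an antecedent of value $1$.

The end of this branch has value $\half$. It is therefore an atom
$p_j(\mathbf t)$ with an argument that denotes an unnamed object, and this
argument must be a variable~$x$. By semi-safety, $x$ is restricted in the
antecedent of an implication on the branch. But a subformula in which $x$ is
restricted cannot have value $1$. For atomic formulas this holds because $x$
denotes an unnamed object, and the property passes to a conjunction from
either term and to a disjunction from both. This is a contradiction.\qed
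\end{proof}

\section{Grounding}

Let $\mathbf c$ be a nonempty finite set of object constants. The
\emph{grounding} $\Gr[F]$ of a prenex sentence $F$ is obtained by eliminating
its quantifiers from the outside in: $\forall xG(x)$ is replaced with
$\bigwedge_{c\in\mathbf c}G(c)$, and $\exists xG(x)$ with
$\bigvee_{c\in\mathbf c}G(c)$.

\begin{proposition}\label{equiv}
Let $F$ be a safe sentence, and let $\mathbf c\supseteq c(F)$ be a nonempty
finite set of object constants. Then $F\leftrightarrow\Gr[F]$ can be derived
in $\INT+\DE$ from the assumption $\SPP_{\mathbf c}$.
\end{proposition}

The reason is that an object outside $\mathbf c$ is never a better
counterexample to a universal quantifier, or a better example for an
existential one, than any constant is. In~(\ref{ex}), for instance, such a
value of $y$ reduces the matrix to $p(x)\to r(x)$, which implies every
instance $p(x)\land\neg q(x,a)\to r(x)$.

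To state this in general, let $F$ be (\ref{prenex}), let $\mathbf c$ be as in
the proposition, and fix a variable $x=x_i$ and a constant $a\in\mathbf c$.
We write $K(a)$ for the result of substituting $a$ for $x$ in $K(x)$; other
variables may be free in both formulas.

\begin{lemma}\label{compare}
If $F$ is safe, then from $\SPP_{\mathbf c}$ and $\neg\inc(x)$ one can derive
in $\INT$
$$
M(a)\to M(x)\ \text{ if $Q_i$ is $\forall$},\qquad
M(x)\to M(a)\ \text{ if $Q_i$ is $\exists$}.
$$
\end{lemma}

\begin{proof}
To a subformula $K(x)$ of $M$ attach the implication $K(a)\to K(x)$ if it is
direct for $x$, and $K(x)\to K(a)$ if it is reversed. Call the subformula
\emph{good} if its implication is derivable from the two assumptions. We need
to show that $M$ is good.

Every witness $K(x)$ for $x$ is good. Indeed, the assumptions refute each
atomic subformula in which $x$ is restricted: an atom $p(\dots x\dots)$
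because of $\SPP_{\mathbf c}$, and an equality between $x$ and a constant
because $c(F)\subseteq\mathbf c$. Hence they prove $K(x)$ if the witness is
direct, and refute $K(x)$ if it is reversed. In both cases the attached
implication follows.

Furthermore, a subformula whose two immediate parts are good is good. This is
because $\land$ and $\lor$ are monotone in both terms, while $\to$ is monotone
in the consequent and antimonotone in the antecedent, and passing to the
antecedent interchanges ``direct'' and ``reversed.''

So if $M$ is not good then it has a branch with no good members. The end of
that branch contains $x$, since a subformula without $x$ is trivially good.
By safety, some member of the branch is a witness for $x$, and hence is good.
This is a contradiction.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{equiv}.}
We reason in $\INT+\DE$ from $\SPP_{\mathbf c}$. Let $x$ be $x_i$, and let
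$G(x)$ be $Q_{i+1}x_{i+1}\cdots Q_nx_nM$. Both quantifiers are monotone, and
$x_{i+1},\dots,x_n$ are not free in the assumptions of Lemma~\ref{compare}, so
that the lemma holds with $G$ in place of $M$. By $\DE$, either $\inc(x)$ or
$\neg\inc(x)$. Using substitution of equals in the first case and the lemma in
the second, we get
$$
\Bigl(\bigwedge_{c\in\mathbf c}G(c)\Bigr)\to G(x)
\ \text{ if $Q_i$ is $\forall$},\qquad
G(x)\to\bigvee_{c\in\mathbf c}G(c)\ \text{ if $Q_i$ is $\exists$}.
$$
No assumption about $x$ remains, so we can quantify it and conclude,
respectively,
$$
\forall xG(x)\leftrightarrow\bigwedge_{c\in\mathbf c}G(c),\qquad
\exists xG(x)\leftrightarrow\bigvee_{c\in\mathbf c}G(c);
$$
the other directions are instances of the quantifier rules. Since
$\SPP_{\mathbf c}$ is a sentence, we may also substitute any constants for the
free variables $x_1,\dots,x_{i-1}$ in these equivalences. Each step in the
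construction of $\Gr[F]$ replaces the left-hand side of such an instance with
its right-hand side.\qed

\begin{proposition}\label{same}
Let $F$ be a safe sentence, and let $\mathbf c\supseteq c(F)$ be a nonempty
finite set of object constants. Then $\SM[F]$ and $\SM[\Gr[F]]$ are
equivalent.
\end{proposition}

\begin{proof}
The sentences $F$ and $\Gr[F]$ have the same predicate constants, and their
object constants belong to $\mathbf c$. Both are semi-safe, the second because
it has no variables. By Proposition~\ref{spp}, an interpretation that violates
$\SPP_{\mathbf c}$ is a stable model of neither.

Take an interpretation that satisfies $\SPP_{\mathbf c}$, and any
$\mathbf u\le\mathbf p$. Then $\SPP_{\mathbf c}$ has value $1$, because
whenever one of its antecedents has a nonzero value, the consequent is a true
combination of equalities. By Proposition~\ref{equiv} and soundness,
$F\leftrightarrow\Gr[F]$ has value $1$, that is, its two sides have the same
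value. Now apply~(S).\qed
\end{proof}

\section{Characterizing Stable Models of a Safe Sentence}

\begin{proposition}\label{char}
If $F$ is a safe sentence then $\SM[F]$ is equivalent to
$G\land\SPP_{c(F)}$ for some formula $G$ without variables.
\end{proposition}

\begin{proof}
The \emph{diagram} of an interpretation is the conjunction of the
variable-free literals in the signature of $F$ that it satisfies, including
equalities and negated equalities. There are finitely many diagrams. Let $G$
be the disjunction of the diagrams of stable models of $F$. By
Proposition~\ref{spp}, $\SM[F]$ entails $G\land\SPP_{c(F)}$.

Conversely, let $J$ satisfy $G\land\SPP_{c(F)}$, and let $I$ be a stable model
with the same diagram. The map $c^I\mapsto c^J$, for $c\in c(F)$, is a
bijection between their named objects. Since both satisfy $\SPP_{c(F)}$, it
carries the predicates of $I$ onto those of $J$, and so matches the lists
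$\mathbf u\le\mathbf p$ for $I$ with those for $J$.

If $c(F)$ is nonempty, let $\mathbf c=c(F)$. Otherwise let $\mathbf c=\{a\}$
for a new constant $a$, interpreted arbitrarily in $I$ and $J$. Under matching
lists, each atomic subformula of $\Gr[F]$ has the same value in $I$ and $J$.
(If it contains the new constant, then it is either $a=a$, of value $1$, or
$p(a,\dots,a)$, of value $0$.) Hence so does $\Gr[F]$. By (S) and
Proposition~\ref{same}, $J$ is a stable model of $F$.\qed
\end{proof}

\section{Extending a Stable Model}

To \emph{extend} an interpretation to a superset of its universe means to add
the new objects while leaving unchanged the object denoted by each object
constant and the set of tuples denoted by each predicate constant.

\begin{proposition}\label{ext}
Let $F$ be a safe sentence, let $I$ interpret its signature, and let $J$ be
the extension of $I$ to a superset of its universe. Then $I$ and $J$ are
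either both stable models of $F$ or both not.
\end{proposition}

\begin{proof}
Adding objects in this way affects neither the truth of a variable-free
formula nor the truth of $\SPP_{c(F)}$. Apply Proposition~\ref{char}.\qed
\end{proof}

\section{Relation to Earlier Proofs}\label{rel}

The closest earlier proof is that of Lee, Lifschitz and Palla \cite{lee23}.
From it we take the division of the problem into Propositions~\ref{spp}
and~\ref{equiv}, the restriction of predicates to named tuples, the case
distinction on $\inc(x)$, and the deduction of Proposition~\ref{ext} from
Proposition~\ref{char}. The remark on restricted variables that ends our proof
of Proposition~\ref{spp} corresponds to their Lemma~2, and the remark that
witnesses are provable or refutable to their Lemmas~6 and~7. Four parts of
their argument are no longer needed.
\begin{itemize}
\item For Proposition~\ref{spp}, they substitute predicate expressions into
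$F^*$ and prove a strengthened statement by induction, keeping track of the
variables that are not semi-safe in each subformula (Lemmas~3 and~4). We
follow the value~$\half$ along one branch, so that semi-safety is used once,
exactly as it is defined.
\item To eliminate a quantifier, they replace one family of maximal
subformulas with $\top$, replace a second family in the result with $\bot$,
and argue that the witnesses survive the first round and that the variable
disappears after the second. This is done for each of the two quantifiers
(Lemma~8). Our Lemma~\ref{compare} compares $M(x)$ with $M(a)$ directly and
covers both quantifiers at once. The way in which witnesses are nested plays
no role.
\item Their induction on the prefix requires that substituting a constant
preserve safety (Lemma~5). This needs care, since a substitution can turn
$x=y$ into an atom in which $y$ is restricted. We derive the equivalences with
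free variables and substitute afterwards, so that only the safety of $F$
itself is used.
\item For Proposition~\ref{same}, they use the theorem on strong equivalence
from \cite{lif07} and a theorem from \cite{fer11} on moving negative
conjunctive terms out of $\SM$. Comparing values replaces both.
\end{itemize}

Cabalar, Pearce and Valverde \cite{cab09}, to whom the idea of weak
restriction is due, prove a grounding theorem for their closely related notion
of safety. As we recall it, their argument is carried out in the semantics of
here-and-there and has the same two stages; we have not compared it with ours
step by step. Equivalence in here-and-there does not by itself give
Proposition~\ref{equiv}, which asserts derivability in a weaker logic.

For temporal rules whose bodies are conjunctions of literals and whose heads
are disjunctions of atoms, Aguado et al.\ \cite[Lemma~1]{agu16} reach a
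contradiction by finding a head atom that is lost when predicates are
restricted to named objects. Our proof of Proposition~\ref{spp} carries that
argument through nested formulas. Syntactic conditions for domain independence
go back to database theory; see, for example, Van Gelder and
Topor~\cite{van87}.

\section{Conclusion}

The two parts of the definition of safety exclude two kinds of branches.
Semi-safety excludes a branch of value $\half$ that ends in an atom about an
unnamed object, and this gives the small predicate property. Witnesses exclude
a branch along which an unnamed object cannot be traded for a constant, and
this allows the quantifiers to be eliminated. For safe prenex sentences
without function symbols, the grounding theorem follows from these two
observations and the soundness of intuitionistic logic.

\end{document}
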